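# Strongly-Connected Mean-Payoff Bidding Games with Restricted Denominations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bidding game, two players move a token on a graph, and an auction decides who makes each move. Under Richman bidding, the winner pays his bid to the loser. Avni, Henzinger and Chonev showed that a strongly-connected mean-payoff Richman game has the same value as the game in which a fair coin chooses the mover. We ask what happens when each player must take his bids from a given set of denominations, such as the floating-point numbers.

We solve strongly-connected games for all closed sets of denominations that accumulate at $0$, assuming that ties always go to the same player. The value is the same for all positive budgets, and both players have optimal strategies. The value is $\liminf_{\gamma\to0}c(\gamma)$, where $c(\gamma)$ is the value of a game without budgets in which bids are charged to the payoff at exchange rate $\gamma$. Replacing the lower long-run average by the upper one gives $\limsup_{\gamma\to0}c(\gamma)$, which can be different. We characterize the denominations for which one coin describes all strongly-connected games, and we extend the formula to poorman and taxman bidding. For Richman bidding with floating-point bids of any fixed precision and unbounded exponent, deciding whether the value is at most $0$ is NP-complete when weights are given in binary.

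## 1 Introduction

Games on graphs are a standard model of a system that runs against an adversarial environment. In a *bidding game* [1, 2], the players hold budgets and compete in an auction for every move of a token. Under *Richman bidding*, the higher bidder hands his bid to his opponent. In a *mean-payoff* game, the vertices carry weights, and the payoff is the lower limit of the average weight visited. Max wants it high and Min wants it low. The budgets serve only to buy moves.

Avni, Henzinger and Chonev [3] found a *probabilistic connection* for these games. On a strongly-connected graph, the value equals that of the *random-turn game*, in which a fair coin picks the mover. Their strategies multiply a number attached to the current vertex by a small factor, the *currency*. Min can keep one currency for a long time. Max moves along a ladder of currencies $z^{-1},z^{-2},\ldots$, and approaches the value by taking $z$ close to $1$.

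These strategies use arbitrarily small bids. We ask whether small bids are enough. *What can a player guarantee if his bids may be arbitrarily small, but must come from a prescribed set?* A controller that submits floating-point numbers with unbounded exponent is in this position.

**Example 1.** Take two vertices, of weights $1$ and $0$, with all four edges. Each player moves to the vertex he prefers, so the payoff is Max's share of the auctions. With real bids the value is $1/2$.

Suppose Max may bid only $0$ and powers of two. Min bids slightly more than some tiny $2^{-j}$. A move now costs Max about twice what it costs Min, which suggests a share of $1/3$. This is indeed the value. If the same restriction is placed on Min instead, the value stays $1/2$. ∎

**Example 2.** In other games the restriction hurts Min too. Let prizes of sizes $2$ and $3$ be auctioned alternately, one every second round. With real bids the value is $5/8$. If Min is limited to powers of two, he cannot keep his two bids in the ratio $2:3$, and the value rises to $11/16$. ∎

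We verify both examples in Section 4. Our results concern strongly-connected games in which each player has a closed set of denominations accumulating at $0$, and ties always go to the same player.

The solution comes from making money and payoff convertible. In the *cash game* with exchange rate $\gamma$ there are no budgets, and a payment of $\gamma$ counts as one unit of weight. Its value $c(\gamma)$ is determined by one equation per vertex. We prove that the bidding game has value

$$\liminf_{\gamma\to0}c(\gamma).$$

In effect, Min chooses the exchange rate. If the payoff is the upper limit of the averages, Max chooses it. With real bids, $c(\gamma)$ is constant and we recover the theorem of [3]. In general it oscillates, so the asymmetry between the two strategies of [3] becomes an asymmetry of values.

The formula tells us exactly which denominations a player needs in order to lose nothing against an unrestricted opponent. Min needs his denominations to become dense along *some* sequence of magnifications around $0$. Max needs this along *every* such sequence.

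The choice of exchange rate also changes the complexity. For floating-point bids of any fixed precision, deciding whether the value is at most $0$ is NP-complete, with weights in binary. In the reduction, the digits of the exchange rate encode a truth assignment. The threshold problems for real bids [3] and for integer bids [10] are both in NP and coNP.

**Results on other bidding mechanisms.** Probabilistic connections are known for poorman [4], taxman [5] and all-pay bidding [6], and for graphs that mix auctions with turn-based vertices [7]. All these works allow arbitrary real bids. Section 4.3 extends our formula to taxman bidding, which includes poorman bidding. The explicit Max strategies of [3, 5, 6] are $\varepsilon$-optimal, while ours attains the value.

**Further related work.** The closest restricted model is *discrete bidding* [8, 9], whose mean-payoff games were solved by Avni and Sadhukhan [10]. There, bids and budgets are integers, the game has finitely many configurations, and the optimal payoff can depend on the budget. We know of no earlier study of bidding games with general denominations accumulating at $0$.

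Restricted wagers have been studied for a single gambler [11, 12]. Oscillating values occur in stochastic games with compact action sets [13], including countable ones [14, Section 2.2]. Simulating real money by an artificial currency is a known idea in mechanism design [15]. We credit proof techniques where we use them.

## 2 Preliminaries

A game $\mathcal G$ is a finite directed graph with vertex set $V$ and weights $w:V\to\mathbb Q$. Every vertex $v$ has a nonempty set $N(v)$ of successors. **All games in this paper are strongly connected.** We write $n=|V|$ and $W=\max_v|w(v)|$. The least average weight of a cycle is $\mu$.

**Bidding with denominations.** A *set of denominations* is a closed unbounded subset of $[0,\infty)$ that has $0$ as an accumulation point. Unboundedness is only a convenience, since bids above $1$ will never be legal. Fix such sets $A$ for Max and $B$ for Min. A player is *unrestricted* if his set is $[0,\infty)$.

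The budgets are nonnegative reals that sum to $1$. In each round, Max and Min simultaneously bid $a\in A$ and $b\in B$, each within his budget. The higher bid *beats* the lower, and ties go to a player fixed in advance. The winner pays his bid to the loser and moves the token to a successor. The costs of beating a given bid are

$$\alpha(b)=\inf\{a\in A: a\text{ beats }b\},\qquad \beta(a)=\inf\{b\in B: b\text{ beats }a\}.$$

Note that $\alpha(0)=\beta(0)=0$.

**Strategies and plays.** A strategy maps each history to a legal bid and a successor. Let $\pi$ be a finite play with $|\pi|$ rounds that visits $v_0,\ldots,v_{|\pi|}$. Its *energy* is $E(\pi)=\sum_{i<|\pi|}w(v_i)$. We write $\mathrm{pay}(\pi)$ for Max's net payment to Min during $\pi$. The *payoff* of an infinite play with prefixes $\pi^t$ is $\liminf_t E(\pi^t)/t$.

**Definition 3 (Mean-payoff value).** The game has value $\mathrm{MP}_{A,B}(\mathcal G)=c$ if, from every vertex, Max can guarantee a payoff of at least $c$ with any positive budget, and Min can guarantee a payoff of at most $c$ with any positive budget.

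**Random-turn games.** In the stochastic game $\mathrm{RT}^p(\mathcal G)$, each move goes to Max with probability $p$ and to Min otherwise. Its mean-payoff value is $\mathrm{MP}(\mathrm{RT}^p(\mathcal G))$.

## 3 Cash Bidding Games

In this section the players have no budget limits. We start with a single auction for a prize of size $t$. Max receives $t-a$ if he wins with the bid $a$, and receives $b$ if Min wins with the bid $b$. The following lemma is an analogue of the local determinacy of discrete bidding [9].

**Lemma 4.** *For every $t\ge0$,*

$$\sup_{a\in A}\min\{t-a,\beta(a)\}=\inf_{b\in B}\max\{b,t-\alpha(b)\}.$$

*The common value $g(t)$ satisfies $g(0)=0$. The function $g$ is nondecreasing, $1$-Lipschitz, unbounded, and positive on $(0,\infty)$.*

*Proof.* Call the left side $L$ and the right side $U$. The zero bids show that $L\ge0$ and $U\le t$. If $a$ beats $b$, then $t-a\le t-\alpha(b)$. Otherwise $\beta(a)\le b$. Hence $L\le U$.

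Suppose $L<s<U$. By closedness, we can take $a=\max(A\cap[0,t-s])$ and $b=\max(B\cap[0,s])$. Since $t-a>L$, we have $\beta(a)\le L<s$. So some element of $B\cap[0,s]$ beats $a$, and therefore $b$ beats $a$. Since $b<U$, we have $\alpha(b)\le t-U<t-s$, and in the same way $a$ beats $b$. This is a contradiction.

The function $g$ is a supremum of nondecreasing $1$-Lipschitz functions, and $0\le g(t)\le t$. It is positive on $(0,\infty)$ and unbounded because $g(t)\ge\min\{t-a,a\}$ for all $a\in A$. ∎

If Max is unrestricted, or if $A=B$ and Max wins ties, then $\alpha(b)=b$. Hence

$$g(t)=t/2+\mathrm{dist}(t/2,B).\tag{1}$$

If Min is unrestricted, or if $A=B$ and Min wins ties, then $\beta(a)=a$. Hence

$$g(t)=t/2-\mathrm{dist}(t/2,A).\tag{2}$$

**Potentials.** Call $h:[0,\infty)\to[0,\infty)$ a *share function* if $h(0)=0$, $h$ is nondecreasing and $1$-Lipschitz, and $h$ is either unbounded or identically $0$. For $x\in\mathbb R^V$, let $x^+(v)$ and $x^-(v)$ be the maximum and minimum of $x$ on $N(v)$. Define

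$$(T_hx)(v)=w(v)+x^-(v)+h\big(x^+(v)-x^-(v)\big).$$

The operator $T_h$ is monotone and commutes with adding constants, so it is nonexpansive in the maximum norm. The next lemma is an instance of nonlinear Perron–Frobenius theory [16]. We include a proof because we need the estimate (iii).

**Lemma 5.** *Let $h$ be a share function.*

*(i) There are a potential $\mathrm{Po}\in\mathbb R^V$ with minimum $0$ and a number $c_h$ such that $T_h\mathrm{Po}=\mathrm{Po}+c_h$.*

*(ii) Every $x$ satisfies $\min(T_hx-x)\le c_h\le\max(T_hx-x)$. In particular, $c_h$ is unique and $|c_h|\le W$.*

*(iii) For $u\in N(v)$, we have $h(\mathrm{Po}(u))\le \mathrm{Po}(v)+2W$.*

*(iv) If share functions $h_i$ satisfy $\liminf_i h_i\ge h$ pointwise, then $\liminf_i c_{h_i}\ge c_h$. If $\limsup_i h_i\le h$ pointwise, then $\limsup_i c_{h_i}\le c_h$.*

*Proof.* For $h=0$, fix a vertex on a cycle of mean $\mu$. Let $\mathrm{Po}(v)$ be the least energy of a path from $v$ to that vertex under the weights $w-\mu$. After adding a constant, this gives (i) with $c_0=\mu$.

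Let $h$ be unbounded. Suppose $\min x=0$ and $T_hx\le x+W$. For $u\in N(v)$, the Lipschitz property gives $(T_hx)(v)\ge -W+h(x(u))$. Hence

$$h(x(u))\le x(v)+2W.\tag{3}$$

Every vertex is reachable from a zero of $x$ in fewer than $n$ steps, so the set of all such $x$ is bounded.

For $\delta\in(0,1)$, let $x_\delta$ be the fixed point of the contraction $(1-\delta)T_h$. We have $\|x_\delta\|\le(1-\delta)(W+\|x_\delta\|)$. Thus $T_hx_\delta-x_\delta=\delta x_\delta/(1-\delta)$ has norm at most $W$, and the vectors $x_\delta-\min x_\delta$ are bounded. Along some sequence $\delta\to0$, they converge to a vector $\mathrm{Po}$, and $\delta x_\delta/(1-\delta)$ converges to a constant vector. This proves (i).

For (ii), let $v$ maximize $\mathrm{Po}-x$, with maximum $m$. Then $\mathrm{Po}(v)+c_h\le(T_hx)(v)+m$, so $c_h\le(T_hx-x)(v)$. A minimizer gives the other bound, and $x=0$ gives $|c_h|\le W$. Part (iii) is (3), and is trivial for $h=0$. For (iv), apply (ii) for $h_i$ to the potential of $h$. ∎

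For $h(t)=pt$, part (i) is the standard optimality equation of the random-turn game, so $c_h=\mathrm{MP}(\mathrm{RT}^p(\mathcal G))$. These are the potentials used in [3, 5].

**Definition 6 (Cash value).** For $\gamma>0$, let $g_\gamma(t)=g(\gamma t)/\gamma$ and $c(\gamma)=c_{g_\gamma}$. Fix a potential $\mathrm{Po}_\gamma$ for $g_\gamma$, and let $D(\gamma)$ be its maximum. Put

$$c_*=\liminf_{\gamma\to0}c(\gamma),\qquad p_*=\liminf_{t\to0}g(t)/t.$$

The potentials now depend on the exchange rate, and we need to control their growth.

**Lemma 7.** *As $\gamma\to0$, we have $\gamma D(\gamma)\to0$. If $p_*>0$, then $D(\gamma)$ stays bounded. If $p_*=0$, then $c_*\le\mu$.*

*Proof.* Fix a zero of $\mathrm{Po}_\gamma$, and let $d_i$ be the largest potential reachable from it in at most $i$ steps. Then $d_0=0$ and $d_{n-1}=D(\gamma)$. By Lemma 5(iii),

$$g(\gamma d_{i+1})\le\gamma d_i+2W\gamma.$$

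Since $g$ is nondecreasing and positive on $(0,\infty)$, induction gives $\gamma d_i\to0$ for all $i$. If $p_*>0$, it follows that $d_{i+1}\le(2/p_*)(d_i+2W)$ for all small $\gamma$.

If $p_*=0$, choose $t_i\to0$ with $g(t_i)/t_i\to0$, and put $\gamma_i=\sqrt{t_ig(t_i)}$. For fixed $t$, eventually $\gamma_it\le t_i$, so $g_{\gamma_i}(t)\le g(t_i)/\gamma_i\to0$. By Lemma 5(iv), $c(\gamma_i)\to c_0=\mu$. ∎

As in [3], potentials tie payments to energy. The next lemma also shows that $c(\gamma)$ is the value of the cash game, in which Max collects $E(\pi)-\mathrm{pay}(\pi)/\gamma$.

**Lemma 8.** *Let $\gamma>0$ and $K\ge D(\gamma)+1$. Without budget limits, each player has a strategy, his $\gamma$-strategy, that bids at most $\gamma K$ and guarantees the following for every finite play $\pi$ from every vertex:*

$$\text{Max:}\quad \mathrm{pay}(\pi)\le\gamma\big(E(\pi)-c(\gamma)|\pi|+K\big),$$

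$$\text{Min:}\quad \mathrm{pay}(\pi)\ge\gamma\big(E(\pi)-c(\gamma)|\pi|-K\big).$$

*Proof.* Write $x=\mathrm{Po}_\gamma$. Suppose round $i\ge1$ is played at $v$, and let $t=\gamma(x^+(v)-x^-(v))\le\gamma K$. In both expressions of Lemma 4, bids above $t$ are worse than the bid $0$ and can be ignored.

Max bids some $a\le t$ in $A$ with $\min\{t-a,\beta(a)\}\ge g(t)-\gamma2^{-i}$, and chooses a successor of maximal potential. Let $u$ be the next vertex and $m$ his net payment in this round. If he wins, then $\gamma x(u)-m=\gamma x^-(v)+t-a$. If he loses, then $\gamma x(u)-m\ge\gamma x^-(v)+\beta(a)$. In both cases,

$$\gamma x(u)-m\ \ge\ \gamma x^-(v)+g(t)-\gamma2^{-i}\ =\ \gamma\big(x(v)+c(\gamma)-w(v)-2^{-i}\big).$$

Summing over the rounds proves Max's guarantee.

Min bids some $b\le t$ in $B$ with $\max\{b,t-\alpha(b)\}\le g(t)+\gamma2^{-i}$, and chooses a successor of minimal potential. If he wins, then $\gamma x(u)-m=\gamma x^-(v)+b$. If he loses, then $\gamma x(u)-m\le\gamma x^-(v)+t-\alpha(b)$. So the displayed inequality holds in reverse, with $+2^{-i}$ in place of $-2^{-i}$. Summing proves his guarantee. ∎

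## 4 Mean-Payoff Bidding Games with Denominations

We return to games with budgets and state the main result.

**Theorem 9.** *For all sets of denominations $A,B$, either fixed tie rule, and every strongly-connected game $\mathcal G$, the value exists and*

$$\mathrm{MP}_{A,B}(\mathcal G)=\liminf_{\gamma\to0}c(\gamma).$$

Theorems 13 and 14 below supply the two strategies. We first use the formula to determine when a probabilistic connection holds.

Our test games are necklaces. The game $\mathrm{Neck}(t_1,\ldots,t_m)$ has vertices $u_1,\ldots,u_m$ of weight $0$. Each $u_i$ has two successors, of weights $t_i>0$ and $0$, and both lead only to $u_{i+1}$, with indices modulo $m$. The potentials of these two successors differ by $t_i$. Summing the potential equations around the necklace gives

$$c_h=\frac1{2m}\sum_{i=1}^m h(t_i).\tag{4}$$

**Theorem 10.** *Every strongly-connected $\mathcal G$ satisfies $\mathrm{MP}_{A,B}(\mathcal G)\ge\mathrm{MP}(\mathrm{RT}^{p_*}(\mathcal G))$. For $p\in[0,1]$, the following are equivalent:*

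1. *$\mathrm{MP}_{A,B}(\mathcal G)=\mathrm{MP}(\mathrm{RT}^p(\mathcal G))$ for every strongly-connected $\mathcal G$.*
2. *$p=p_*$, and some sequence $\gamma_j\to0$ satisfies $g_{\gamma_j}(t)\to pt$ for all $t\ge0$.*

*Proof.* For each $t$, we have $\liminf_{\gamma\to0}g_\gamma(t)=p_*t$. Theorem 9 and Lemma 5(iv) give the inequality, and also show that the second condition implies the first.

Assume the first condition. The game $\mathrm{Neck}(1)$ gives $p=p_*$. Now take the necklace with $t_i=i/j$ for $1\le i\le j^2$. By (4),

$$\liminf_{\gamma\to0}\sum_i\big(g_\gamma(t_i)-pt_i\big)=0.$$

Each summand also has lower limit $0$. So there is $\gamma_j<1/j$ at which all summands have absolute value at most $1/j$. The functions are $1$-Lipschitz, so $g_{\gamma_j}(t)\to pt$ for every $t$. ∎

Say that a set $S$ *becomes dense along* $\gamma_j\to0$ if $\mathrm{dist}(t,S/\gamma_j)\to0$ for all $t>0$.

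**Corollary 11.** *Against an unrestricted opponent:*

- *Min can guarantee $\mathrm{MP}(\mathrm{RT}^{1/2}(\mathcal G))$ in every strongly-connected game if and only if $B$ becomes dense along some sequence.*
- *Max can do so if and only if $A$ becomes dense along every sequence, that is, $\mathrm{dist}(t,A)=o(t)$ as $t\to0$.*

*Proof.* By (1), (2) and Lemma 5(iv), the restricted player cannot do better than the random-turn value. So we apply Theorem 10 with $p=1/2$. In case (1), $p_*=1/2$ always holds, and the remaining condition says that $B$ becomes dense along $\gamma_j$. In case (2), $p_*=1/2$ is equivalent to $\mathrm{dist}(t,A)=o(t)$, and then every sequence works. ∎

**Example 12.** Let $S$ consist of $0$ and the powers of two. The ratio $\mathrm{dist}(t,S)/t$ oscillates between $0$ and $1/3$. In Example 1, the weights form a potential and $c(\gamma)=g(\gamma)/\gamma$. The value is therefore $p_*$, which is $1/3$ in case (2) and $1/2$ in case (1).

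Example 2 is $\mathrm{Neck}(2,3)$. With $\lambda=1/\gamma$, equations (1) and (4) give

$$4c(\gamma)=\tfrac52+\mathrm{dist}(1,\lambda S)+\mathrm{dist}(\tfrac32,\lambda S).$$

This is unchanged when $\lambda$ doubles. The two distances sum to $\lambda-\frac12$ on $[\frac34,1]$ and to $\min\{\frac12,\frac{5-3\lambda}2\}$ on $[1,\frac32]$. The minimum is $\frac14$, so the value is $\frac{11}{16}$.

The gap between the players can be extreme. Consider the set

$$\{0\}\cup[1,\infty)\cup\bigcup_{j\ge1}\big[2^{-2\cdot4^j},\,2^{-4^j}\big].$$

It becomes dense along $\gamma_j=2^{-1.5\cdot4^j}$, so restricting Min to it costs him nothing. Restricting Max to it gives $p_*=0$. By Lemma 7 the value is then $\mu$, as if Min made every move. ∎

### 4.1 An optimal Min strategy

Min needs the average to be low only at infinitely many times. As in [3], he works in phases and keeps one currency throughout a phase. He may use any sufficiently small currency, so he picks one at which the cash value is nearly lowest.

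**Theorem 13.** *With any positive budget, Min can guarantee a payoff of at most $c_*$.*

*Proof.* Suppose phase $j\ge1$ starts after $t$ rounds, and Min's budget is then $\varepsilon>0$. Put $L=j(t+1)$. By Lemma 7, he can choose $\gamma$ such that, with $K=D(\gamma)+1$,

$$c(\gamma)\le c_*+1/j\qquad\text{and}\qquad\gamma(2WL+2K)<\varepsilon.$$

He starts his $\gamma$-strategy. Let $\sigma$ be the part of the phase played so far, and put $X(\sigma)=E(\sigma)-c(\gamma)|\sigma|$. The phase ends as soon as $|\sigma|\ge L$ and $X(\sigma)\le|\sigma|/j$.

*The bids are legal.* While the phase continues, either $|\sigma|<L$ or $X(\sigma)>0$. In both cases $X(\sigma)\ge-2WL$. By Lemma 8, Min's budget is

$$\varepsilon+\mathrm{pay}(\sigma)\ge\varepsilon-\gamma(2WL+K)>\gamma K.$$

So he can afford his next bid, and his budget remains positive after it.

*The phase ends.* His budget never exceeds $1$, so $\mathrm{pay}(\sigma)\le1$. Lemma 8 gives $X(\sigma)\le1/\gamma+K$, which is eventually at most $|\sigma|/j$.

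Let $\pi$ be the whole play at the end of the phase. Since $|\pi|\ge jt$,

$$E(\pi)-c(\gamma)|\pi|\le2Wt+|\sigma|/j\le(2W+1)|\pi|/j.$$

The average weight at this time is at most $c_*+(2W+2)/j$. Letting $j\to\infty$ proves the theorem. ∎

### 4.2 An optimal Max strategy

Max needs the average to be high at all late times, so his currency must respond to his budget. A change of currency can now change the potentials, and with them his moves and the proportions between his bids. Each change may cost him a constant amount of energy. He therefore changes currency only between blocks of growing length.

To choose the currency, he divides his budget into accounts. Account $J$ protects him against a low average at the end of block $J$. Bidding in proportion to the budget appears in [6]. Mixing proportional bets is a standard device of game-theoretic probability [17], and slowly varying the parameter of an auxiliary game goes back to Mertens and Neyman [18].

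**Theorem 14.** *With any positive budget, Max can guarantee a payoff of at least $c_*$.*

*Proof.* If $p_*=0$, then $c_*\le\mu$ by Lemma 7. Every infinite path has payoff at least $\mu$, so Max may always bid $0$.

Let $p_*>0$. Fix $\gamma_0>0$ and $K$ such that $D(\gamma)+1\le K$ for all $\gamma\le\gamma_0$. Put

$$M=\max\{2W+2K,\,1/\gamma_0\},\qquad\kappa_J=\frac1{2MJ^{3/2}}.$$

*The strategy.* Block $j\ge1$ consists of $j$ rounds. Let $y^J_j$ be the balance of account $J$ before block $j$. Initially $y^J_1=\varepsilon/(J(J+1))$, where $\varepsilon$ is Max's budget. At the start of block $j$, Max starts his $\gamma_j$-strategy, where

$$\gamma_j=\sum_{J\ge j}\kappa_J\,y^J_j.$$

Let $\sigma_j$ be the play during this block. At its end he sets

$$X_j=E(\sigma_j)-j\,c(\gamma_j)+K,\qquad y^J_{j+1}=y^J_j\,(1-\kappa_JX_j)\quad(J\ge j).$$

*The invariant.* We show that the balances stay positive and that $Y_j=\sum_{J\ge j}y^J_j$ is at most Max's budget before block $j$. This holds for $j=1$. Assume it for $j$. Then

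$$0<\gamma_j\le\kappa_jY_j\le\kappa_j\le\gamma_0.$$

By Lemma 8, his net payment within the block plus his next bid is always at most

$$\gamma_j(2Wj+2K)\le\kappa_jY_jMj\le Y_j/2.$$

So his bids are legal. Since $|X_j|\le Mj$, we have $|\kappa_JX_j|\le1/2$ for $J\ge j$, and the balances stay positive. Finally, Lemma 8 gives

$$\sum_{J\ge j}y^J_{j+1}=Y_j-\gamma_jX_j\le Y_j-\mathrm{pay}(\sigma_j).$$

The right side is at most his new budget. This proves the invariant and also shows that $y^j_{j+1}\le1$.

*The payoff.* For $|s|\le1/2$, we have $\ln(1-s)\ge-s-s^2$. Also $\kappa_J^2\sum_{j\le J}X_j^2\le\kappa_J^2M^2J^3=1/4$. Hence

$$0\ge\ln y^J_{J+1}\ge\ln\frac{\varepsilon}{J(J+1)}-\kappa_J\sum_{j\le J}X_j-\frac14.$$

So $\sum_{j\le J}X_j\ge-O(J^{3/2}\log J)$, and the energy of the first $J$ blocks is at least

$$\sum_{j\le J}j\,c(\gamma_j)-KJ-O(J^{3/2}\log J).$$

Since $\gamma_j\le\kappa_j\to0$, we have $\liminf_j c(\gamma_j)\ge c_*$. These blocks contain $J(J+1)/2$ rounds, and an unfinished block changes the energy and the length by $O(J)$. The payoff is therefore at least $c_*$. ∎

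### 4.3 Remarks

#### 4.3.1 The upper average

**Theorem 15.** *If the payoff is $\limsup_tE(\pi^t)/t$, then Theorem 9 holds with value $\limsup_{\gamma\to0}c(\gamma)$.*

*Proof.* Exchange the players and negate the weights. By Lemma 4, this replaces $g(t)$ by $t-g(t)$. The new operator at rate $\gamma$ maps $-x$ to $-T_{g_\gamma}x$, so the new cash value is $-c(\gamma)$. Apply Theorem 9. ∎

In Example 1 with Max restricted, Min can force the lower average down to $1/3$, and Max can force the upper average up to $1/2$. When both do so, the running average does not converge.

#### 4.3.2 Other bidding mechanisms

In *taxman bidding* with parameter $\tau\in[0,1]$, the winner pays his whole bid and the loser receives a fraction $\tau$ of it. *Poorman bidding* is the case $\tau=0$. Assume that the budgets sum to $1$ initially. Fix $r\in(0,1)$ and put

$$p=\frac{r+\tau(1-r)}{1+\tau},\qquad g^p(t)=\sup_{a\in A}\min\{t-(1-p)a,\ p\beta(a)\}.$$

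Define $c^p(\gamma)$ from $g^p$ as in Definition 6.

**Theorem 16.** *Consider a strongly-connected taxman game with denominations $A,B$ and a fixed tie rule. If Max's initial budget exceeds $r$, he can guarantee a payoff of at least $\liminf_{\gamma\to0}c^p(\gamma)$. If it is below $r$, Min can guarantee at most this number.*

*Proof.* Let the *price* of a Max bid $a$ be $(1-p)a$, and that of a Min bid $b$ be $pb$. When Max's and Min's budgets are $y_1$ and $y_2$, define the *surplus*

$$S=\frac{(1-r)y_1-ry_2}{1+\tau}.$$

A winning Max bid lowers $S$ by its price, and a winning Min bid raises $S$ by its price. Redefine $\mathrm{pay}(\pi)$ as the decrease of $S$ during $\pi$.

The proof of Lemma 4 applies with prices in place of payments. One takes $a$ to be the largest Max bid of price at most $t-s$, and $b$ the largest Min bid of price at most $s$. The final estimate becomes $g^p(t)\ge\min\{t-(1-p)a,pa\}$. Lemma 7 uses only the resulting properties of $g^p$. Lemma 8 holds with the same proof, where $\gamma K$ now bounds the prices of the bids.

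The proofs of Theorems 13 and 14 use three facts about a player's budget:

- It starts positive and never exceeds $1$.
- It changes by $-\mathrm{pay}$ for Max and by $+\mathrm{pay}$ for Min.
- A bid whose price does not exceed it is legal.

Replace the budget by $S$ for Max and by $-S$ for Min. The first two facts hold under the respective assumptions. For the third, $(1-p)a\le S$ implies $(1-r+\tau r)a\le(1-r)y_1$, so $a\le y_1$. Likewise, $pb\le-S$ implies $b\le y_2$. ∎

For unrestricted players $g^p(t)=pt$, and we recover the probabilistic connections of [4, 5].

## 5 Floating-Point Bidding Games

We return to Richman bidding. Fix a precision $k\ge1$, put $q=2^{k-1}$, and let

$$F=\{0\}\cup\{m2^e: m,e\in\mathbb Z,\ q\le m<2q\}.$$

For $k=1$, these are $0$ and the powers of two. Both players bid in $F$. Put $\chi=+1$ if Max wins ties and $\chi=-1$ if Min does. By (1) and (2), the value is unchanged if the winner of ties is made unrestricted.

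**Theorem 17.** *Fix any precision $k$ and either tie rule. Given a strongly-connected game with rational weights in binary, deciding whether $\mathrm{MP}_{F,F}(\mathcal G)\le0$ is NP-complete. It is NP-hard already for games of out-degree at most $2$ in which one vertex lies on every cycle.*

With real bids, games of out-degree at most $2$ reduce to Markov chains and are solvable in polynomial time.

Write $\lambda=1/\gamma$ and $d_\lambda(h)=\mathrm{dist}(h,\lambda F)$. The operator of the cash game is

$$(Tx)(v)=w(v)+H\big(x^+(v),x^-(v)\big),\qquad H(x,y)=\frac{x+y}2+\chi\,d_\lambda\Big(\frac{|x-y|}2\Big).$$

The cash value is continuous in $\lambda$ by Lemma 5(iv), and is unchanged when $\lambda$ doubles. So the value of the bidding game is the *minimum* of the cash value over any interval $[\lambda_0,2\lambda_0]$.

We will use the following bound for $h>0$:

$$d_\lambda(h)\le\frac h{2q+1},\quad\text{with equality only if }h=(q+\tfrac12)\lambda2^e\text{ for some }e\in\mathbb Z.\tag{5}$$

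Indeed, write $mu\le h\le(m+1)u$ with $u=\lambda2^e$ and $q\le m<2q$. The average of $h-mu$ and $(m+1)u-h$ with weights $m+1$ and $m$ is $h/(2m+1)$.

By (5) and Lemma 5(iv), the value lies between the random-turn values with biases $q/(2q+1)$ and $(q+1)/(2q+1)$. No single bias gives the value in all games. This follows from Theorem 10, since every limit of functions $g_\gamma$ is again some $g_\gamma$, and none is linear.

### 5.1 Membership in NP

Scale the weights to integers. For $b=m2^e$ with $q\le m<2q$, the cost $\alpha(b)$ is $m2^e$ if $\chi=+1$ and $(m+1)2^e$ if $\chi=-1$. So $\alpha$ is continuous on $F$, and the infimum in Lemma 4 is attained.

By Lemma 5, $c(\gamma)\le0$ if and only if $Tx\le x$ for some $x$. Substitute $z=\gamma x$. The value is then at most $0$ if and only if we can choose, for every $v$, a successor $v^-$ and a bid $b_v\in F$ that make the following system in $(\gamma,z)$ feasible:

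$$\begin{aligned}&1\le\gamma\le2,\\ &z(v)\ge\gamma w(v)+z(v^-)+b_v&&(v\in V),\\ &z(v)\ge\gamma w(v)+z(u)-\alpha(b_v)&&(v\in V,\ u\in N(v)).\end{aligned}\tag{6}$$

We guess the successors and the bids, and solve this linear program. The next lemma shows that the guess can be short.

**Lemma 18.** *If (6) is feasible for some bids, then it is feasible for bids whose exponents have absolute value $O(n\log(n(W+2)))$.*

*Proof.* Keep the zero bids, and fix the integers $m_v$ in the other bids $b_v=m_v2^{e_v}$. The constraints on $z$ are difference constraints. They are feasible if and only if every simple cycle of constraints has nonpositive total. Each such condition has the form $\omega\gamma+\sum_v a_v2^{e_v}\le0$, with integers $|\omega|\le nW$ and $|a_v|\le2q$.

Put $e_0=0$, write the bounds on $\gamma$ as $2^{e_0}\le\gamma\le2\cdot2^{e_0}$, and eliminate $\gamma$ by comparing its upper and lower bounds. Feasibility is now determined by the signs of sums $\sum_i a'_i2^{e_i}$. Their coefficients are integers that do not depend on the exponents and have absolute value at most $C=4q(nW+1)$.

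Let $L$ be the least integer with $2^L>(n+1)C$. Sort the exponents and split them into clusters at the gaps of length at least $L$. If a cluster with least exponent $e$ has a nonzero subtotal, that subtotal has absolute value at least $2^e$. The lower clusters together contribute less than $2^e$. So the sign of each sum is the sign of its highest nonzero subtotal.

Shrink every gap longer than $L$ to length $L$, keeping $e_0=0$. This preserves all the signs and gives $|e_v|\le nL$. ∎

### 5.2 NP-hardness

**Circuits.** A *circuit* is a weighted acyclic graph with a unique sink $\bot$, of weight $0$, and an output vertex $\top$ from which every vertex is reachable. For a given $\lambda$, its *signals* are defined by $x(\bot)=0$ and $x(v)=w(v)+H(x^+(v),x^-(v))$ for $v\ne\bot$. Adding the edge $\bot\to\top$ produces a strongly-connected game in which every cycle visits $\bot$.

The cash value of this game is at most $0$ if and only if $x(\top)\le0$. Indeed, $Tx-x$ equals $x(\top)$ at $\bot$ and vanishes elsewhere, which gives one direction by Lemma 5(ii). If $x(\top)>0$, put $\varepsilon=x(\top)/n$. Let $x'$ be the signals obtained by lowering all non-sink weights by $\varepsilon$. Then $x'(\top)\ge\varepsilon$, so $Tx'\ge x'+\varepsilon$ and the cash value is positive.

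Write $\lambda=1+\xi$. The bidding game thus has value at most $0$ if and only if the output is at most $0$ for some $|\xi|\le1/3$.

Two gadgets work for every $\lambda$. A vertex with one successor adds a constant to that successor's signal. A *diamond* adds $\chi\,d_\lambda(h)$ to the signal of a vertex $u$. It consists of a vertex of weight $0$ whose two successors have weights $h$ and $-h$ and lead only to $u$.

Further gadgets work when $\lambda$ is close to $1$. Put $\delta=1/(100q)$. Each integer $f\in[q,2q]$ lies in $F$ and is at distance at least $1/2$ from the rest of $F$. Hence, for $|\xi|\le\delta$,

$$d_\lambda(h)=|h-\lambda f|\quad\text{whenever}\quad|h-\lambda f|\le1/5.\tag{7}$$

**Lemma 19.** *There are fixed gadgets of out-degree at most $2$ that, for all $|\xi|\le\delta$, add $q\xi$ or $-q\xi$ to a signal, and compute the maximum and the minimum of two signals in $[-\frac18,\frac18]$.*

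*Proof.* Let $f\in\{q,q+1\}$. By (7), $d_\lambda(f\pm\frac18)=\frac18\mp f\xi$. So a diamond and a constant can add $\pm f\xi$, and hence also $\pm\lambda f$, to a signal.

Let $|x|,|y|\le\frac18$. By (7),

$$H(x+\lambda q,\ y-\lambda q)=\frac{x+y}2+\chi\frac{|x-y|}2.$$

This is the maximum if $\chi=+1$ and the minimum if $\chi=-1$. For the other operation, note that

$$d_\lambda\Big(\lambda(q+\tfrac12)+\frac{x-y}2\Big)=\frac\lambda2-\frac{|x-y|}2.$$

If $\chi=+1$, this gives $H(x+\lambda q,\ y-\lambda(q+1))=\min\{x,y\}$. If $\chi=-1$, it gives $H(x+\lambda(q+1),\ y-\lambda q)=\max\{x,y\}$. ∎

The next lemma provides a penalty that keeps Min's choice of $\lambda$ in the range where these gadgets work.

**Lemma 20.** *There are rationals $0<\eta\le\delta$ and $\rho>0$, and a function $P(\lambda)=C+\chi\sum_i d_\lambda(h_i)$ with finitely many rational parameters, all depending only on $k$ and $\chi$, such that*

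$$P=0\ \text{ for }|\xi|\le\eta,\qquad P\ge0\ \text{ for }|\xi|\le\delta,\qquad P\ge\rho\ \text{ for }\delta\le|\xi|\le\tfrac13.$$

*Proof.* We define a function $P_\eta$ for each $0\le\eta\le\delta$.

If $\chi=+1$, let

$$P_\eta(\lambda)=\sum_{h\in\{q,\,2q-1\}}\Big(d_\lambda\big(h(1-\eta)\big)+d_\lambda\big(h(1+\eta)\big)-2h\eta\Big).$$

For $|\xi|\le\delta$, each summand equals $2h\max\{|\xi|-\eta,0\}$ by (7). This gives the first two properties. If $P_0(\lambda)=0$, then $q/\lambda$ and $(2q-1)/\lambda$ lie in $F$. So $1/\lambda=m2^e$ for an odd $m$ with $m(2q-1)<2q$. This forces $m=1$, and $\lambda$ is a power of two.

If $\chi=-1$, put $h=q+\frac12$ and let

$$P_\eta(\lambda)=C_\eta-q\,d_\lambda\big(h(1+\eta)\big)-(q+1)\,d_\lambda\big(h(1-\eta)\big),$$

where $C_\eta$ makes $P_\eta(1)=0$. For $|\xi|\le\delta$, the point $h(1\pm\eta)$ lies between $\lambda q$ and $\lambda(q+1)$. Its distance to $\lambda F$ is therefore concave in $\lambda$, with slope $q+1$ below $1\pm\eta$ and slope $-q$ above. So $P_\eta$ is convex on this range and, for $\eta>0$, has slope $0$ on $(1-\eta,1+\eta)$. This gives the first two properties. By (5), $P_0(\lambda)=(2q+1)(\frac12-d_\lambda(h))$ is positive unless $\lambda$ is a power of two.

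In both cases, $P_0$ is continuous and positive on the compact set $\delta\le|\xi|\le\frac13$, and $P_\eta\to P_0$ uniformly as $\eta\to0$. Take $P=P_\eta$ for a small rational $\eta>0$. ∎

**The reduction.** Consider a CNF formula with variables $Z_1,\ldots,Z_m$. Put $\theta=q\eta$ and define

$$y_1=q\xi,\qquad y_{i+1}=|y_i|-\theta2^{-i}.$$

Assign $y_i$ to the literal $Z_i$ and $-y_i$ to the literal $\neg Z_i$. Let $\Phi$ be the maximum, over all clauses, of the least number assigned to a literal of the clause.

For $|\xi|\le\delta$, all these numbers have absolute value at most $1/100$. We can compute both $y_i$ and $-y_i$ with Lemma 19, because $|y|=\max\{y,-y\}$ and $-|y|=\min\{y,-y\}$. After discarding unused vertices, we obtain a circuit of polynomial size whose output is $\Phi+\theta2^{-m}$ whenever $|\xi|\le\delta$.

Let $S$ be the sum of the absolute weights of this circuit. Since $H(x,y)$ lies between $x$ and $y$, the output is at least $-S$ for every $\lambda$. Let $R\ge0$ be the least integer with $2^R\rho>S$. Extend the circuit to add $2^RP(\lambda)$ to its output. A constant number of diamonds suffices, because $d_\lambda(2^Rh)=2^Rd_\lambda(h)$. The construction takes polynomial time and has out-degree at most $2$.

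**Correctness.** Suppose the final output is at most $0$ for some $|\xi|\le1/3$. The choice of $R$ forces $|\xi|\le\delta$. There $P\ge0$, so $\Phi<0$. Setting $Z_i$ true exactly when $y_i<0$ satisfies every clause.

Conversely, take a satisfying assignment. Put $y_{m+1}=0$ and, going backwards, put $y_i=\pm(y_{i+1}+\theta2^{-i})$, with the minus sign exactly when $Z_i$ is true. Backward induction gives

$$\theta2^{-m}\le y_{i+1}+\theta2^{-i}\le\theta(2^{1-i}-2^{-m}).$$

So these numbers satisfy the forward recurrence, have the chosen signs, and obey $|y_i|\ge\theta2^{-m}$ for $i\le m$. The choice $\xi=y_1/q$ has $|\xi|\le\eta$. Hence $P=0$ and $\Phi\le-\theta2^{-m}$, and the output is at most $0$. This completes the proof of Theorem 17. ∎

## 6 Discussion and Future Directions

In a strongly-connected mean-payoff game, budget money acts like real money at an exchange rate. The player favored by the definition of the long-run average chooses that rate. With real bids, every rate gives the random-turn game. With restricted denominations, the rate can matter, and choosing it can be NP-hard.

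Several questions remain. We have not treated graphs that are not strongly connected. Large bids matter there, and the argument for reachability games in [1, 3] adds small increments to them, which a set of denominations need not allow. Our hardness proof uses binary weights, and we do not know the complexity for unary integer weights. Finally, Max's optimal strategies for the lower and upper averages are different. It would be interesting to determine which pairs of lower and upper averages he can guarantee with one strategy.

## References

[1] A. J. Lazarus, D. E. Loeb, J. G. Propp, D. Ullman. Richman games. *Games of No Chance*, 439–449, 1996.

[2] A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, D. H. Ullman. Combinatorial games under auction play. *Games and Economic Behavior* 27:229–264, 1999.

[3] G. Avni, T. A. Henzinger, V. Chonev. Infinite-duration bidding games. arXiv:1705.01433.

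[4] G. Avni, T. A. Henzinger, R. Ibsen-Jensen. Infinite-duration poorman-bidding games. arXiv:1804.04372.

[5] G. Avni, T. A. Henzinger, Đ. Žikelić. Bidding mechanisms in graph games. arXiv:1905.03835.

[6] G. Avni, I. Jecker, Đ. Žikelić. Infinite-duration all-pay bidding games. arXiv:2005.06636.

[7] A. Asadi, T. A. Henzinger, E. Kafshdar Goharshady, P. Kebis, K. Mallik. Generalized bidding games: Where bidding and stochastic games meet. arXiv:2606.29420.

[8] M. Develin, S. Payne. Discrete bidding games. arXiv:0801.0579.

[9] M. Aghajohari, G. Avni, T. A. Henzinger. Determinacy in discrete-bidding infinite-duration games. arXiv:1905.03588.

[10] G. Avni, S. Sadhukhan. Mean-payoff and energy discrete-bidding games. arXiv:2509.00506.

[11] L. Bienvenu, F. Stephan, J. Teutsch. How powerful are integer-valued martingales? arXiv:1004.0838.

[12] R. Peretz. Effective martingales with restricted wagers. arXiv:1301.7465.

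[13] G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. arXiv:1301.4540.

[14] J. Renault. A tutorial on zero-sum stochastic games. arXiv:1905.06577.

[15] A. Gorokh, S. Banerjee, K. Iyer. From monetary to nonmonetary mechanism design via artificial currencies. *Mathematics of Operations Research* 46, 2021.

[16] S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS* 356, 2004.

[17] G. Shafer, V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[18] J.-F. Mertens, A. Neyman. Stochastic games. *International Journal of Game Theory* 10:53–66, 1981.
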